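# $\mathbb R^{2k^2\ln m}$ is the Threshold for Top-$k$ Retrieval without Memorizing the Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

In a corpus of $m$ Gaussian vectors of dimension $O(k\ln m)$, every set of at most $k$ objects is retrieved by some query vector. This paper determines when a query encoder can produce such vectors. The encoder is given the answer vectors, has unlimited computation, and has $B$ bits of parameters trained on the corpus. We prove an all-or-nothing threshold at dimension $2k^2\ln m$. Above it, no trained parameters are needed. At any constant factor below it, down to dimension $O(k\ln m)$, the optimal size is $B=\Theta(mk\ln m\ln k)$, the size of a quantized copy of a working index. We then allow $r$ rounds of hard-negative mining per query. The optimal dimension for small encoders becomes $\Theta(k^{1+1/(2^{r+1}-1)}\ln m)$, so $\log_2\log_2k\pm O(1)$ rounds are necessary and sufficient to reach the geometric limit. Finally, the quadratic barrier without mining holds for arbitrarily designed object vectors, once they carry Gaussian noise of constant relative size.

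## 1 Introduction

An embedding-based retriever consists of an index of vectors $x_1,\dots,x_m\in\mathbb R^d$ and an encoder that produces query vectors. Recent theory shows that the index needs few dimensions. On the moment curve, $d=2k$ supports every answer set of size at most $k$ (Alon et al., 1985; Wang et al., 2026). Dimension $O(k\ln m)$ suffices for Gaussian vectors (Donoho & Tanner, 2009) and allows margins of optimal order (Bangachev et al., 2026).

The last two results obtain each query by solving a separation problem against all $m$ objects. A deployed encoder cannot do that. This leads to the following question.

> If the query encoder has **$B$ trained bits** and may consult the index in **$r$ rounds**, how large must the **dimension $d$** be for it to retrieve every set of **at most $k$ answers**?

Wang et al. (2026) suggest studying encoders that map the answer vectors to a query through an arbitrary learned set function. They call this regime MED-N and leave it unformalized. They also ask whether the extra factor $k$ in their $O(k^2\log m)$ centroid bound is needed. We formalize MED-N and establish three results.

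**Without mining, the threshold is $2k^2\ln m$.** On a Gaussian corpus, a least-squares variant of the centroid works above this dimension. Below it, every encoder needs $\Omega(k\ln m\ln k)$ trained bits *per object*, and this is tight (Theorem 3.1). No architecture can lower the dimension by even one percent without paying the same order of memory as storing a working index.

**With $r$ rounds, the dimension is $\Theta(k^{1+1/(2^{r+1}-1)}\ln m)$.** The exponents of $k$ are $2,\ 4/3,\ 8/7,\dots$. The upper bound repeatedly subtracts the current hard negatives from the query. The lower bound covers all mining strategies, even with $m^{1-\eta}$ trained bits (Theorem 4.1).

**Design does not help once the objects are noisy.** If arbitrary object vectors are perturbed by Gaussian noise of relative size $\sigma$, small encoders without mining need dimension $\Omega(\sigma^2k^2\ln m)$ (Theorem 5.1).

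The three lower bounds start from one observation. An object equal to the centroid of the answers plus unseen noise outranks some answer with probability at least $1/2$, whatever the query is. Below the threshold, a random corpus is full of such objects. The work lies in measuring how much memory or interaction it takes to avoid them all.

## 2 Minimal Embeddable Dimension for Encoders

Scores are inner products. Let $\mathcal C_k=\{S\subseteq[m]:1\le|S|\le k\}$, and let $\bar x_S$ be the centroid of $(x_i)_{i\in S}$. A vector $q$ *retrieves* $S$ if
$$\min_{i\in S}\langle q,x_i\rangle>\max_{j\notin S}\langle q,x_j\rangle .$$

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $g,g'$ for independent samples from it, and $\mathbb B$ for the unit ball. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A *Gaussian corpus* consists of $m$ independent samples from $\gamma$.

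Throughout, $\eta\in(0,1)$ is fixed, $k$ exceeds a constant depending on $\eta$, and $m\to\infty$ with $k\le m^{o(1)}$. The mining width $L$ below is arbitrary subject to $2k\le L\le m^{o(1)}$. The constants $c,C>0$ are absolute, and "w.h.p." means with probability $1-o(1)$. In all lower bounds, $d\le m^{o(1)}$.

### 2.1 Query encoders

**Definition 2.1 (Encoder).** An *$r$-round procedure* is a measurable rule that receives $S$ and $(x_i)_{i\in S}$, performs $r$ rounds of mining, and outputs a vector $q_S$. In each round it submits up to $L$ probe vectors. For each probe it receives the indices and vectors of the $L$ highest-scoring objects, with ties broken by index. In the same round it may read $L$ objects by index.

A *$(B,r)$-encoder* is a family of at most $2^B$ such procedures, fixed before the corpus is drawn. It *serves* a corpus if one of its procedures retrieves every $S\in\mathcal C_k$.

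The choice of procedure represents training, and may depend on the whole corpus in any way. The architecture, the running time and all corpus-independent parameters are free.

**Definition 2.2 (MED-N).** $\text{MED-N}(m,k;B,r)$ is the least $d$ for which some $(B,r)$-encoder serves the Gaussian corpus with probability at least $1/2$.

*Remark.* By an affine change of variables, the same definition results from any nondegenerate Gaussian distribution. The lower bounds also hold if the corpus contains further objects independent of the Gaussian ones, since those can be given to the encoder for free.

### 2.2 Probabilistic tools

We use two standard facts.

**(F1)** The singular values of a $d\times s$ standard Gaussian matrix with $s\le d$ lie in $\sqrt d\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Let $X_F$ have columns $(x_i)_{i\in F}$. A union bound with $t=2\sqrt{s\ln m}$ shows that, w.h.p.,
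$$\|X_F^\top X_F/d-I\|\le9\sqrt{|F|\ln m/d}\qquad\text{whenever }|F|\le d/(9\ln m).$$

**(F2)** For $n$ independent samples, with probability $1-1/n$, the true and empirical masses $p,\hat p$ of every halfspace satisfy $|p-\hat p|\le C\sqrt{\max(p,\hat p)\,d\ln n/n}$ (Boucheron et al., 2005, Theorem 5.1).

Suppose $d\le m^{o(1)}$ and $m/2\le n\le m$, and fix $\beta>0$. Then w.h.p. $p/2\le\hat p\le2p$ for all halfspaces with $p\ge m^{\beta-1}$. In particular, the convex hull of $n$ Gaussian samples contains $\sqrt{\ln m}\,\mathbb B$, because a halfspace at distance $\sqrt{\ln m}$ from the origin has mass $m^{-1/2-o(1)}$.

We also need a form of the soft-covering lemma of Wyner (1975).

**Lemma 2.3 (Soft covering).** Let $0<s<1/2$, and let $H$ be symmetric with $\|H\|_F^2\le2(1-2s)\ln n$. Let $\ell(x,y)$ be the density of $(g,Hg+g')$ with respect to the product of its marginals. Take $x_1,\dots,x_n\sim\gamma$, $y\sim N(0,I+H^2)$ and uniform signs $\varepsilon_j$, all independent. Then
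$$\mathbb E\Big|\frac1n\sum_j\varepsilon_j\ell(x_j,y)\Big|\le n^{-s^2/2}.$$

*Proof.* Write $\ell_j=\ell(x_j,y)$. Averaging over signs bounds the left side by
$$\tfrac1n\mathbb E\Big(\sum_j\ell_j^2\Big)^{1/2}\le\tfrac1n\mathbb E\Big(\sum_j\ell_j^{1+s}\Big)^{1/(1+s)}\le\big(n^{-s}\,\mathbb E\ell_1^{1+s}\big)^{1/(1+s)}.$$
The Gaussian integral $\mathbb E\ell_1^{1+s}$ factors over the eigenvalues $h$ of $H$. Each factor is
$$(1+h^2)^{s/2}\Big(1-\frac{s^2h^2}{1+h^2}\Big)^{-1/2}\le(1+h^2)^{s/2}(1+s^2h^2)^{1/2}\le e^{s(1+s)h^2/2}.$$
The product is at most $n^{s(1+s)(1-2s)}\le n^{s-s^2}$. ∎

## 3 MED-N without Mining: a Sharp Threshold

**Theorem 3.1 (All or nothing).** Consider a Gaussian corpus.

(a) If $d\ge(2+\eta)k^2\ln m$, some $(0,0)$-encoder serves it w.h.p.

(b) If $d\le(2-\eta)k^2\ln m$ and $B\le c\eta^2\,mk\ln m\ln k$, every $(B,0)$-encoder serves it with probability $o(1)$.

(c) If $d\ge Ck\ln m$ and $B\ge C\,mk\ln m\ln k$, some $(B,0)$-encoder serves it w.h.p.

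### 3.1 Upper bounds

*Proof of (a).* Use the least-squares query $q_S=X_S(X_S^\top X_S)^{-1}\mathbf 1$ (Fuchs, 2004; Iscen et al., 2014). Every answer scores $1$. By (F1), $|q_S|^2\le k/((1-9/\sqrt k)d)$ for all $S$.

For $j\notin S$, the vector $x_j$ is independent of $q_S$. So the probability that this norm bound holds and $\langle q_S,x_j\rangle\ge1$ is at most
$$\exp\big(-(1-9/\sqrt k)\,d/(2k)\big)\le m^{-k-2}.$$
There are at most $m^{k+1}$ pairs $(S,j)$. ∎

*Proof of (c).* Keep only $d'=O(k\ln m)$ coordinates. By Proposition 4.4 below, with $r\ge\log_2\log_2k$, every $S$ has a unit query with score gap at least $\frac13\sqrt{d'/k}$.

All objects have norm at most $2\sqrt{d'}$. Store each one to within distance $\frac1{20}\sqrt{d'/k}$, using a net of size $(1+80\sqrt k)^{d'}$. This takes $O(md'\ln k)$ bits. On input $S$, output the unit query with the largest gap on the stored vectors. Its gap on the true vectors is at least $(\frac13-\frac4{20})\sqrt{d'/k}>0$. ∎

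### 3.2 Large convex sets contain centroids

A successful procedure confines the other objects to a convex set with no answer centroid in its interior. We show that all such sets are very small.

Assume $d\le(2-\eta)k^2\ln m$, and put
$$s=\eta/40,\qquad n=\lfloor m/(2k)\rfloor,\qquad D=k\ln m .$$
Let $V$ be the first $kn$ objects, divided into $k$ blocks of size $n$. Let $Y$ be the remaining objects. A *transversal* $S$ takes one object from each block, and we write $z_S=\sqrt k\,\bar x_S$.

Call a symmetric matrix $M$ *admissible* if $\|M\|\le k^{-1/4}$ and $\|M\|_F^2\le2(1-4s)k\ln m$. Define
$$P_MT(z)=\mathbb E\,T\big(Mz+(I-M^2)^{1/2}g\big),\qquad\Psi(v)=\sum_{l=1}^d\min(v_l^2,D^2).$$
Suppose $M$ has eigenvalues $\mu_l$. In an eigenbasis of $M$, the operator $P_M$ multiplies the Hermite polynomial of multi-index $\alpha$ by $\prod_l\mu_l^{\alpha_l}$ (Mehler's formula).

The first lemma says that the vectors $z_S$ behave like a Gaussian vector for all smoothed maps at once.

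**Lemma 3.2 (Uniform comparison).** Fix a family of at most $\exp(m^{o(1)})$ pairs of matrices $(M,M')$ with $M$ admissible. W.h.p., for every pair and every measurable $T:\mathbb R^d\to[-D,D]^d$,
$$\operatorname*{avg}_{S\text{ transversal}}\Psi\big(P_MT(z_S)-M'z_S\big)\le\mathbb E\,\Psi\big(P_MT(g)-M'g\big)+1 .$$

*Proof.* Fix a pair. Let $\Xi$ be the supremum over $T$ of the average minus the expectation. Changing one object changes $\Xi$ by at most $dD^2/n$. McDiarmid's inequality gives
$$\mathbb P(\Xi>\mathbb E\Xi+\tfrac12)\le\exp\big(-n/(2kd^2D^4)\big)=\exp(-m^{1-o(1)}).$$
This allows a union bound over pairs, so it suffices to prove $\mathbb E\Xi=o(1)$.

Replace the empirical measures of the $k$ blocks by $\gamma$, one at a time, and treat the $d$ coordinates separately. In each of the resulting $kd$ terms, move the supremum inside the integral over the other $k-1$ factors. Those factors are independent of the current block $x_1,\dots,x_n$. Condition on their contribution $a$ to $z_S$.

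It remains to bound the expected supremum, over scalar functions $|f|\le D$, of the empirical mean minus the true mean of
$$x\mapsto\psi_x\big(P_Mf(a+x/\sqrt k)\big),$$
where each $\psi_x:\mathbb R\to\mathbb R$ is $2D$-Lipschitz and does not depend on $f$. By symmetrization and the contraction lemma (Mohri et al., 2018), this is at most
$$4D\,\mathbb E\sup_f\frac1n\sum_j\varepsilon_jP_Mf(a+x_j/\sqrt k).$$

Put $H=k^{-1/2}(I-M^2)^{-1/2}M$ and $\tilde f(y)=f(Ma+(I-M^2)^{1/2}y)$. In the notation of Lemma 2.3,
$$P_Mf(a+x/\sqrt k)=\mathbb E\tilde f(Hx+g)=\mathbb E_y[\tilde f(y)\ell(x,y)].$$
Admissibility gives $\|H\|_F^2\le2(1-4s)\ln m/(1-k^{-1/2})\le2(1-2s)\ln n$. Since $|\tilde f|\le D$, Lemma 2.3 yields $\mathbb E\Xi\le4kdD^2n^{-s^2/2}=o(1)$. ∎

Let $K$ be a compact convex set with $0$ in its interior. We measure its size by
$$Z(K)=\min_{a\in\mathbb R^d}\int_Ke^{\langle a,y\rangle}\,d\gamma(y)\le1 .$$
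This quantity controls the probability that a Gaussian sample lies in $K$ *and* has mean near zero.

**Lemma 3.3 (Dilation).** If $Z(K)\ge e^{-b}$ and $\theta>1$, there is a Lipschitz map $T:\mathbb R^d\to\theta K$ with symmetric Jacobian $0\preceq\nabla T\preceq I$ such that
$$\mathbb ET(g)=0,\qquad\mathbb E|T(g)-g|^2\le b/\ln\theta .$$

*Proof.* With $\varphi$ the Gaussian density,
$$Z(uK)=\min_a\int_Ke^{\langle a,y\rangle}u^d\varphi(uy)\,dy .$$
The integral is smooth in $(a,u)$, has positive definite Hessian in $a$, and tends to infinity with $|a|$. Hence the minimizer is unique and smooth in $u$.

Draw $y$ from the normalized integrand at the minimizer, and let $\mu_u$ be the law of $uy$. This is a shifted standard Gaussian restricted to $uK$. By the first-order condition it has mean zero, and
$$\frac{d\ln Z(uK)}{d\ln u}=d-\int|y|^2\,d\mu_u(y).$$
Since $Z(\theta K)\le1$, the right side is at most $b/\ln\theta$ for some $u\in[1,\theta]$.

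Caffarelli's theorem (2000) states that a probability measure with log-concave density relative to $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz gradient of a convex function. Let $T$ be this map for $\mu_u$. The Gaussian Poincaré inequality and integration by parts give
$$\mathbb E|T(g)|^2\le\mathbb E\|\nabla T(g)\|_F^2\le\mathbb E\operatorname{tr}\nabla T(g)=\mathbb E\langle T(g),g\rangle .$$
Therefore $\mathbb E|T(g)-g|^2\le d-\mathbb E|T(g)|^2\le b/\ln\theta$. ∎

We apply this lemma at two scales. A dilation close to $1$ preserves the sharp constant, and a dilation polynomial in $k$ supplies the factor $\ln k$.

**Proposition 3.4.** Let $\epsilon=s^2/21$ and $b=\epsilon k\ln m\ln k$. W.h.p. over $V$, every compact convex $K$ with
$$\sqrt{\ln m}\,\mathbb B\subseteq K\subseteq[-\ln m,\ln m]^d\quad\text{and}\quad Z(K)\ge e^{-b}$$
has the centroid of some transversal in its interior.

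*Proof.* Put $\lambda=1+4s$ and $t=\lambda^2/k$. The matrix $\sqrt t\,I$ is admissible, because $(1+4s)^2(1-20s)\le1-4s$.

Take a $1$-net of $\{A:0\preceq A\preceq I\}$ in Frobenius norm, of size at most $(3\sqrt d)^{d^2}$. For $A$ in the net, put $M_A=k^{-1/4}(I-A)$. Apply Lemma 3.2 to all pairs $(\sqrt t\,I,\sqrt t\,A)$, and to all pairs $(M_A,M_A)$ with $M_A$ admissible. Assume its conclusion and fix $K$.

Lemma 3.3 gives mean-zero maps $T_1$ into $(1+s)K$ and $T_2$ into $k^{1/8}K$, with
$$W_1:=\mathbb E|T_1(g)-g|^2\le2b/s,\qquad W_2:=\mathbb E|T_2(g)-g|^2\le8\epsilon k\ln m .$$
Both take values in $[-D,D]^d$.

Let $A_1=\mathbb E\nabla T_1(g)$, and let $A$ be a net point within distance $1$ of $A_1$. The Hermite expansion of $T_1(z)-z$ has no constant term, and its linear term is $(A_1-I)z$. Thus $\|A_1-I\|_F^2\le W_1$. It follows that $\|M_A\|_F^2\le k^{-1/2}(2W_1+2)\le k\ln m$, so $M_A$ is admissible.

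Define
$$e_1(z)=P_{\sqrt tI}T_1(z)-\sqrt t\,Az,\qquad e_2(z)=P_{M_A}T_2(z)-M_Az .$$
The map $T_1(z)-A_1z$ has only Hermite terms of degree at least two, and has squared $L^2$ norm at most $W_1$. The map $T_2(z)-z$ has no constant term. Mehler's formula therefore gives
$$\mathbb E|e_1(g)|^2\le t+t^2W_1\le\epsilon\ln m,\qquad\mathbb E|e_2(g)|^2\le k^{-1/2}W_2\le8\epsilon\sqrt k\ln m .$$

By Lemma 3.2, some transversal $S$ satisfies
$$\Psi(e_1)+k^{-1/2}\Psi(e_2)\le9\epsilon\ln m+2\le10\epsilon\ln m,$$
where $e_1,e_2$ are now evaluated at $z_S$. Both values of $\Psi$ are below $D^2$, so the truncation is inactive. By Cauchy–Schwarz, $|e_1|+k^{-1/4}|e_2|\le\sqrt{20\epsilon\ln m}$.

The operators $P_M$ are averages, so convexity gives
$$\lambda A\bar x_S+e_1\in(1+s)K,\qquad k^{1/4}(I-A)\bar x_S+e_2\in k^{1/8}K .$$
Divide by $\lambda$ and $k^{1/4}$ respectively, add, and use $\sqrt{\ln m}\,\mathbb B\subseteq K$. This gives
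$$\bar x_S\in\Big(\frac{1+s}{1+4s}+k^{-1/8}+\sqrt{20\epsilon}\Big)K .$$
The three terms are at most $1-2s$, $s$ and $s\sqrt{20/21}$. Their sum is less than $1$. ∎

### 3.3 The memory lower bound

*Proof of Theorem 3.1(b).* The following events hold w.h.p. and do not involve the encoder:

- the conclusion of Proposition 3.4;
- all coordinates of all objects have absolute value at most $\ln m$;
- $\sqrt{\ln m}\,\mathbb B\subseteq\operatorname{conv}Y$, by (F2);
- the centroid of $Y$ satisfies $|\bar x_Y|\le m^{-1/3}$.

Fix a procedure and define
$$K=\{y\in[-\ln m,\ln m]^d:\ \langle q_S,y\rangle\le\langle q_S,\bar x_S\rangle\text{ for all transversals }S\}.$$
This set depends only on $V$. Suppose the four events hold and the procedure succeeds. Then $Y\subseteq K$, and hence $\sqrt{\ln m}\,\mathbb B\subseteq K$. Every $q_S$ is nonzero, so no transversal centroid is interior to $K$. Proposition 3.4 gives $Z(K)<e^{-b}$.

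Now condition on any $V$ for which $\sqrt{\ln m}\,\mathbb B\subseteq K$ and $Z(K)<e^{-b}$. Let $a$ attain $Z(K)$. If $a\ne0$, then $K$ contains the ball of radius $1/2$ about $3a/(2|a|)$. On this ball $\langle a,y\rangle\ge|a|$, and its Gaussian measure is at least $e^{-2}(2\pi d)^{-d/2}\ge e^{-3d^2}$. Since $Z(K)\le1$, we get $|a|\le3d^2$.

Consequently, $|\bar x_Y|\le m^{-1/3}$ implies $\langle a,\bar x_Y\rangle\ge-1$. Therefore
$$\mathbb P\big(Y\subseteq K,\ |\bar x_Y|\le m^{-1/3}\,\big|\,V\big)\le\mathbb E\Big[\prod_{y\in Y}\mathbf 1_K(y)\,e^{1+\langle a,y\rangle}\,\Big|\,V\Big]=(eZ(K))^{|Y|}\le e^{-(b-1)m/2}.$$
By a union bound over procedures, the encoder serves the corpus with probability at most $o(1)+2^Be^{-(b-1)m/2}$. This is $o(1)$ when $B\le bm/2$. ∎

## 4 MED-N with Mining: Round Regimes

Put $\alpha_r=1+1/(2^{r+1}-1)$.

**Theorem 4.1 (Round hierarchy).** For all $r\ge0$, possibly depending on $k$, and all $0\le B\le m^{1-\eta}$,
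$$\frac{\eta}{2048}\,k^{\alpha_r}\ln m\ \le\ \text{MED-N}(m,k;B,r)\ \le\ C\,k^{\alpha_r}\ln m .$$

### 4.1 Lower bounds

Assume $d\le\frac\eta{2048}k^{\alpha_r}\ln m$.

First suppose $k^{\alpha_r}<256k$. Then $d\le\frac14k\ln m$, so w.h.p. $|\bar x_{[k]}|\le\sqrt{\ln m}$. By (F2), this centroid lies in the convex hull of the other objects, and no query retrieves $[k]$.

From now on assume $k^{\alpha_r}\ge256k$, which forces $r\le k$. Put
$$\rho=16k^{-\alpha_r/2},\qquad\bar\rho=\sqrt{1-\rho^2},\qquad n=\lceil m^{\eta/4}\rceil,\qquad\Lambda=\lceil m^{\eta/8}\rceil .$$
Then $k\rho^2\le1$, $\bar\rho^2\ge1/2$ and $d\rho^2/\bar\rho^2\le\ln n$.

We replace mining by a more convenient oracle. A *filter* is a list of measurable sets $(U_i)$ with $\sum_i\gamma(U_i)\le\Lambda$. The oracle tests whether $x_i\in U_i$ in index order. It returns the indices and vectors that pass, and stops after $\Lambda$ of them.

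Say that $q$ *succeeds* on $S$ if it retrieves $S$ and all answers have positive scores.

**Lemma 4.2.** There is an event of probability $1-o(1)$, not depending on the encoder, on which each mining round can be simulated by one filter, and every query that retrieves a set in $\mathcal C_k$ succeeds on it.

*Proof.* By (F2), every halfspace of Gaussian measure $m^{\eta/10-1}$ contains between $L$ and $2m^{\eta/10}$ objects. Let $U_i$ be the union of the halfspaces of this measure in the probe directions. Use $U_i=\mathbb R^d$ for objects read by index, and treat a zero probe as reading the first $L$ objects. The total measure and the number of passing objects are both at most $\Lambda$.

Also by (F2), every nonzero query gives positive scores to more than $k$ objects. This proves the second claim. ∎

We now hide a chain of $r+2$ layers in a small corpus. Each round will uncover at most one further layer. Define layer sizes by
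$$k_{r+1}=1,\qquad k_j=\big\lceil8\sqrt{k_{j+1}}/\rho\big\rceil\le\sqrt{k^{\alpha_r}k_{j+1}} .$$
By induction, every $k_j$ is at most $k^{\alpha_r(1-2^{-r-1})}=k$. Let $w=\sum_jk_j\le m^{o(1)}$.

**Lemma 4.3 (One challenge).** For a Gaussian corpus of $wn$ objects, there is a randomized rule that reads the corpus and selects a set $S$ of size $k_0\le k$, on which every procedure using $r$ filters succeeds with probability at most $1/2+o(1)$.

*Proof.* **Planting.** Take independent $g_{j,a}\sim\gamma$ for $0\le j\le r+1$ and $1\le a\le k_j$. Put $\xi_j=k_j^{-1/2}\sum_ag_{j,a}$. For $j\le r$, layer $j$ consists of the vectors
$$y_{j,a}=\bar\rho\,g_{j,a}+\rho_j\xi_{j+1},\qquad\rho_0=\rho,\quad\rho_j=-\rho\ \ (j\ge1).$$
Layer $r+1$ is the single vector $\xi_{r+1}$. Each planted vector has law $\gamma$. The layers before $t$ are jointly independent of the layers after $t$.

Start from an independent Gaussian *background* corpus, divided into $w$ blocks of size $n$. Each planted vector overwrites a uniformly random position in its own block. Let $S$ be the set of positions of layer $0$.

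Condition on all variables of the layers after $0$. The blocks of layer $0$ are then independent. Each has density $\frac1n\sum_i\ell(x_i,\xi_1/\bar\rho)$ relative to $\gamma^{\otimes n}$, with $\ell$ as in Lemma 2.3 for $H=(\rho_0/\bar\rho)I$. By symmetrization and that lemma with $s=1/4$, its expected total variation distance from $\gamma^{\otimes n}$ is at most $n^{-1/32}$.

Replace these blocks by independent Gaussian blocks, and repeat for layers $1,\dots,r$. This shows that the planted corpus is within distance $wn^{-1/32}=o(1)$ of a Gaussian corpus. The selection rule is the conditional law of $S$ given the planted corpus. It suffices to analyze the planted model.

**One layer per round.** Consider a *hybrid* run, in which round $t$ is answered from the corpus with only layers $0,\dots,t$ planted. Its $t$-th filter depends only on the background and on the layers before $t$.

If the true and hybrid runs agree before round $t$, they can differ in that round only in two ways.

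1. A planted vector from a layer after $t$ passes the filter. Such a vector has law $\gamma$ and a uniform position in its block, independently of the filter. The total probability is at most $\mathbb E\sum_i\gamma(U_i)/n\le\Lambda/n$.
2. An object returned in the hybrid run occupies a planted position of a layer after $t$. These positions are independent of the hybrid answer, so this also has probability at most $\Lambda/n$.

Thus the two runs have the same output with probability at least $1-2r\Lambda/n=1-o(1)$. The hybrid output $q$ depends only on the background and on layers $0,\dots,r$.

**The last layer.** The centroid of layer $j\le r$ is $\bar y_j=\bar\rho\,\xi_j/\sqrt{k_j}+\rho_j\xi_{j+1}$. Let $\hat\xi_j=\mathbb E[\xi_j\mid\bar y_0,\dots,\bar y_{j-1}]$. The conditional covariance is $p_jI$ for some $p_j\le1$. Gaussian conditioning gives $\hat\xi_0=0$ and
$$\hat\xi_{j+1}=\frac{\rho_j}{\bar\rho^2p_j/k_j+\rho^2}\Big(\bar y_j-\frac{\bar\rho\,\hat\xi_j}{\sqrt{k_j}}\Big).$$
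Since $k_j\rho^2\le1$, the coefficient has absolute value at least $\rho k_j/2\ge4\sqrt{k_{j+1}}$.

Suppose $q$ succeeds, with lowest answer score $\tau>0$. Then $\langle q,\bar y_0\rangle\ge\tau$, and $\langle q,\bar y_j\rangle<\tau$ for $j\ge1$. Put $h_j=\langle q,\hat\xi_j\rangle/(\tau\sqrt{k_j})$. The signs of the $\rho_j$ give
$$h_1\ge4,\qquad h_{j+1}\ge4(\bar\rho h_j-1)\ge4\quad(1\le j\le r).$$
Hence $\langle q,\hat\xi_{r+1}\rangle\ge4\tau$, whereas success requires $\langle q,\xi_{r+1}\rangle<\tau$. So success implies
$$\langle q,\xi_{r+1}-\hat\xi_{r+1}\rangle<0 .$$

The residuals $y_{j,a}-\bar y_j$ are independent of all the $\xi$'s. Therefore the centered Gaussian vector $\xi_{r+1}-\hat\xi_{r+1}$ is independent of the background and of layers $0,\dots,r$, and hence of $q$. The displayed event has probability at most $1/2$. ∎

*Proof of the lower bound in Theorem 4.1.* By Lemma 4.2, it suffices to consider filter procedures that succeed on every $S\in\mathcal C_k$. Fix a filter procedure, and form $\lfloor m/(wn)\rfloor$ disjoint groups of $wn$ objects.

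Run $N=2\lceil m^{1-\eta}\rceil$ trials. In each trial we choose a group, reveal it, select $S$ by Lemma 4.3, and run the procedure on the whole corpus. The trial is *won* if the output succeeds within the group. The history records all revealed vectors, selected sets and oracle answers, and determines which trials were won.

Conditionally on the history, the objects are independent. Revealed objects are fixed. Every other $x_i$ has law $\gamma$ conditioned to avoid the sets against which it has been tested. Let $\delta_i$ be the total variation distance of the conditional law of $x_i$ from $\gamma$. Each trial increases $\sum_i\delta_i$ by at most $wn+2r\Lambda\le2wn$. Hence before each trial some group has
$$\sum_{i\in\text{group}}\delta_i\le\frac{2Nwn}{\lfloor m/(wn)\rfloor}=m^{-\eta/2+o(1)} .$$

Choose that group, and condition also on all objects outside it. The group is within distance $o(1)$ of a Gaussian corpus. The procedure acts on it as a procedure with $r$ filters, since the first $\Lambda$ passing objects of the group determine the full oracle answer. By Lemma 4.3, the trial is won with conditional probability at most $2/3$.

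So the procedure succeeds on every $S$ with probability at most $(2/3)^N$. Finally, $2^B(2/3)^N=o(1)$. ∎

### 4.2 Upper bounds

The construction follows the iterative correction of exceptional coordinates used by Candès & Tao (2005) to build dual certificates. We track the sizes of the exceptional sets, which shrink doubly exponentially.

**Proposition 4.4.** If $d>6075\,k^{\alpha_r}\ln m$, then w.h.p. a single procedure retrieves every $S\in\mathcal C_k$ with one top-$2k$ probe in each of $r$ rounds. Its normalized output has score gap at least $\frac13\sqrt{d/k}$.

*Proof.* Assume (F1). Let $v_i=x_i/\sqrt d$, and write their Gram matrix as $I+\Delta$. Put $\kappa=d/(6075\ln m)$, $n_0=k$ and $n_{t+1}=n_t^2/\kappa$. The sequence $n_t=\kappa(k/\kappa)^{2^t}$ is decreasing, and $\kappa>k^{\alpha_r}$ gives $n_{r+1}<1$. Let $\theta_t=\sum_{j=1}^t5^{-j}<1/4$.

Start with $F_0=S$, $u_0=\mathbf 1_S$ and $q_0=\sum_{i\in S}v_i$. Define the *violation* of object $i$ at time $t$ by
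$$\nu_t(i)=\begin{cases}1-\langle q_t,v_i\rangle,&i\in S,\\ \langle q_t,v_i\rangle,&i\notin S.\end{cases}$$
Let $F_{t+1}=\{i:\nu_t(i)>\theta_{t+1}\}$. On $F_{t+1}$, set $u_{t+1,i}=\pm(\nu_t(i)-\theta_t)$, with a plus sign for answers and a minus sign otherwise. Set $u_{t+1,i}=0$ elsewhere. Update
$$q_{t+1}=q_t+\sum_iu_{t+1,i}v_i .$$

The update changes the scores by $u_{t+1}+\Delta u_{t+1}$. The first term alone would leave all violations at most $\theta_{t+1}$. Thus $\nu_t(i)\le\theta_t+|(\Delta u_t)_i|$ for all $t\ge1$, and this is immediate for $t=0$. Consequently,
$$5^{-t-1}<|u_{t+1,i}|\le|(\Delta u_t)_i|\qquad(i\in F_{t+1}).$$

We claim that $|F_t|\le n_t$ and $|u_t|^2\le25^{-t}n_t$. This holds for $t=0$. Assume it for $t$. If $n_t<1$, then $u_t=0$ and $F_{t+1}=\emptyset$.

Otherwise, take any $F\subseteq F_{t+1}$ with $|F|\le2n_t$. Applying (F1) to $F\cup F_t$ gives
$$25^{-t-1}|F|\le\sum_{i\in F}u_{t+1,i}^2\le\frac{243\,n_t\ln m}{d}\cdot25^{-t}n_t=25^{-t-1}n_{t+1}.$$
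Since $n_{t+1}<n_t$, no such $F$ has size $\lceil n_t\rceil$. So we may take $F=F_{t+1}$, which proves the claim.

The non-answers in $F_{t+1}$ are the highest-scoring non-answers, and there are fewer than $k$ of them. They all appear in the top $2k$ results for $q_t$. Hence $q_r$ is computed in $r$ rounds.

Since $F_{r+1}=\emptyset$, the query $q_r$ has gap at least $1/2$ on the vectors $v_i$. Finally, (F1) gives $|q_r|\le1.1\sum_t|u_t|\le\frac32\sqrt k$. ∎

### 4.3 Regime summary

For a Gaussian corpus, the results give four regimes.

- Below $\frac14k\ln m$ dimensions, some answer sets have no query vector at all.
- Between $Ck\ln m$ and $(2-\eta)k^2\ln m$, all queries exist. Producing them without mining takes $\Theta_\eta(mk\ln m\ln k)$ trained bits.
- In the same range, mining can replace memory. At $d=\Theta(k\ln m)$, with a sufficiently large constant, small encoders need $\log_2\log_2k\pm O_\eta(1)$ rounds.
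- Above $(2+\eta)k^2\ln m$, neither memory nor mining is needed.

## 5 Designed Embeddings and Implications

Some randomness in the corpus is necessary for these lower bounds. On the exact moment curve in $\mathbb R^{2k}$, the squared-polynomial query of Wang et al. (2026) is computed from the answers alone. The next theorem shows that no design keeps this advantage under noise.

**Theorem 5.1 (Perturbed designs).** Let $0<\sigma\le1$ and $x_i=c_i+\sigma g_i/\sqrt d$, with independent $g_i\sim\gamma$. The centers $c_1,\dots,c_m\in\mathbb B$ are arbitrary and are given to the encoder for free.

(a) If $d\le c\eta^2\sigma^2k^2\ln m$, every $(m^{1-\eta},0)$-encoder serves the corpus with probability $o(1)$.

(b) If $d\ge C(k+\sigma^2k^2)\ln m$, there are centers for which a $(0,0)$-encoder serves it w.h.p.

*Proof sketch.* Choose the answers and one non-answer by exponential tilting in a common random direction, which also forms part of the noise of the non-answer. With the right coefficient, the conditional mean of the non-answer is nearly the centroid of the answers. The full proof is in Appendix A.

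For $\sigma^2\ge1/k$, the two bounds match up to a factor depending only on $\eta$.

The theorems of this paper concern inner-product scores and, like MED itself, require success on every answer set. They make no claim about average recall on a benchmark. Within that model, they show that adequate geometry and unlimited expressiveness do not suffice: the encoder also needs information about the *irrelevant* objects.

## 6 Related Theoretical Works

Weller et al. (2026), Wang et al. (2026) and Bangachev et al. (2026) bound the dimension in which suitable queries exist. Their lower bounds do not restrict how queries are produced. Theorem 3.1 shows that, for Gaussian objects, the factor $k^2$ in the centroid bound of Wang et al. cannot be improved by any aggregation rule.

Garg et al. (2026) prove the closest quadratic lower bound, $\Omega(k^2\log(m/k)/\log k)$, for linear encoding and decoding of sparse vectors. In retrieval terms, they allow arbitrary objects and require the query to be additive over the answers. We allow arbitrary nonlinear encoders and require noisy objects. Neither result implies the other.

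Wikum et al. (2026) measure a large gap between what frozen indices support and what learned query encoders achieve. They list the nonexistence of a succinct encoder as one possible cause. Their theorem concerns another cause, statistical-query hardness of learning on a constructed task. Theorems 3.1 and 5.1 establish the first cause unconditionally in the all-subsets model.

Iscen et al. (2014) analyze the error of the least-squares query on a single random set. The update in Proposition 4.4 is a form of relevance feedback (Rocchio, 1971), and its doubly exponential recursion also arises in parallel maximum finding (Valiant, 1975). We know of no earlier tight bounds on trained bits or mining rounds for this retrieval problem.

Three proof ideas have further precedents. Gaining a logarithm from dilations is familiar from Gaussian small-ball estimates (Latała & Oleszkiewicz, 2005). Removing advice through repeated challenges is standard in time–space lower bounds (see Chung et al., 2020). The posterior-mean identity in Appendix A is of the type used by Diaconis & Ylvisaker (1979).

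## 7 Conclusion

For Gaussian objects, queries for all top-$k$ sets exist in dimension $\Theta(k\ln m)$, but computing them from the answers alone takes dimension about $2k^2\ln m$. Trained parameters help only at the scale of a full index. Each round of hard-negative mining improves the exponent of $k$, and about $\log_2\log_2k$ rounds close the gap. The exact memory threshold for $r\ge1$, and the leading constants in the round hierarchy, remain open.

## A Additional Proofs

### A.1 Proof of Theorem 5.1(a)

Rescale so that $x_i=c_i+g_i$ and $|c_i|\le\sqrt d/\sigma$. Put
$$\epsilon=\eta/20,\qquad\rho=2/k,\qquad\Gamma=\epsilon\sqrt{\ln m}/(3\rho)\le m^{o(1)} .$$
For a small absolute constant $c$, the hypothesis gives $\sqrt d/\sigma\le\Gamma/3$. Since $k$ is large, also $2\sqrt{\ln m}\le\Gamma/3$. Hence $\mathbb P(|g|>2\Gamma/3)\le m^{-2}$.

Assign each index to $V$ or $Y$ by a fair coin. Let $\mathcal E$ be the event that $|V|,|Y|\ge m/3$ and $|x_i|\le\Gamma$ for all $i\in V$. It holds w.h.p.

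Take an independent $h\sim N(0,\rho^2I)$. For any fixed $x$ with $|x|\le\Gamma$,
$$\mathbb P(|\langle x,h\rangle|>\epsilon\ln m)\le2m^{-9/2}.$$
Call $h$ *regular* if $|h|\le\rho\Gamma$ and $|\langle c_i,h\rangle|\le\epsilon\ln m$ for all $i$. This fails with probability at most $2m^{-2}$.

**Tilted means.** Define probability distributions $\pi_h(i)\propto e^{\langle x_i,h\rangle}$ on $V$ and $\pi'_h(j)\propto e^{\langle c_j,h\rangle}$ on $Y$. Put
$$\mu_V(h)=\sum_{i\in V}\pi_h(i)x_i,\qquad\mu_Y(h)=\sum_{j\in Y}\pi'_h(j)c_j .$$
We claim that w.h.p. over the split and $(x_i)_{i\in V}$,
$$\mathbb E_h|\mu_V(h)-h-\mu_Y(h)|\le m^{-1/5}.\tag{1}$$

Fix a regular $h$. Let $\mu$ be the mean of all $m$ centers with weights proportional to $e^{\langle c_i,h\rangle}$. Since $\mathbb E\,e^{\langle g,h\rangle}(g-h)=0$, both
$$\sum_{i\in V}e^{\langle x_i,h\rangle}(x_i-h-\mu)\qquad\text{and}\qquad\sum_{j\in Y}e^{\langle c_j,h\rangle}(c_j-\mu)$$
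have mean zero over the split and the noise. Each is a sum of $m$ independent terms with second moments at most $m^{2\epsilon}e^{2|h|^2}O(\Gamma^2)\le m^{4\epsilon+o(1)}$. So each has expected norm at most $m^{1/2+2\epsilon+o(1)}$.

Dividing these sums by their total weights gives $\mu_V-h-\mu$ and $\mu_Y-\mu$. On $\mathcal E$, outside a set of $h$ of probability $O(m^{-2})$, the vector $h$ is regular and both total weights are at least $m^{1-\epsilon}/3$. On the exceptional set, the integrand in (1) is at most $2\Gamma+|h|$. Thus the left side of (1), multiplied by $\mathbf 1_{\mathcal E}$, has expectation at most $m^{-1/2+3\epsilon+o(1)}\le m^{-1/4}$. Markov's inequality proves the claim.

**A non-answer centered at the centroid.** Fix a split and vectors $(x_i)_{i\in V}$ satisfying $\mathcal E$ and (1). Given $h$, independently draw $i_1,\dots,i_k$ from $\pi_h$ and $J$ from $\pi'_h$. Write $\mathbf i=(i_1,\dots,i_k)$ and $\bar x_{\mathbf i}=\frac1k\sum_ax_{i_a}$. Set
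$$\beta=\rho+\frac1{k\rho}\le\frac35,\qquad y=c_J+\frac\beta\rho h+\sqrt{1-\beta^2}\,g' .$$
Note that $y-c_J$ has law $\gamma$.

The conditional density of $h$ given $\mathbf i$ is proportional to
$$\exp\Big(-\frac{|h|^2}{2\rho^2}+k\langle\bar x_{\mathbf i},h\rangle\Big)\Big(\sum_{i\in V}e^{\langle x_i,h\rangle}\Big)^{-k}.$$
Its logarithmic gradient has conditional mean zero. Hence
$$\bar x_{\mathbf i}=\mathbb E\Big[\mu_V(h)+\frac h{k\rho^2}\,\Big|\,\mathbf i\Big],\qquad\text{while}\qquad\mathbb E[y\mid\mathbf i]=\mathbb E\Big[\mu_Y(h)+h+\frac h{k\rho^2}\,\Big|\,\mathbf i\Big].$$
By (1), $\mathbb E\big|\mathbb E[y\mid\mathbf i]-\bar x_{\mathbf i}\big|\le m^{-1/5}$.

**Failure probability.** Fix a procedure, and let $q_{\mathbf i}$ be its output on the set $\{i_1,\dots,i_k\}$. If any such output is zero, the procedure already fails. Otherwise normalize the outputs and put $\zeta=\langle q_{\mathbf i},y-\bar x_{\mathbf i}\rangle$.

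We have $|\mathbb E\zeta|\le m^{-1/5}$ and $\mathbb E\zeta^2\le m^{o(1)}$. The independent term $g'$ gives $\mathbb E|\zeta|\ge\frac45\sqrt{2/\pi}>\frac35$. Thus $\mathbb E\max(\zeta,0)\ge1/4$, and Cauchy–Schwarz gives $\mathbb P(\zeta>0)\ge m^{-o(1)}$.

Let
$$K=\{x:\langle q_{\mathbf i},x\rangle\le\langle q_{\mathbf i},\bar x_{\mathbf i}\rangle\text{ for all }\mathbf i\in V^k\},\qquad p_j=\mathbb P(c_j+g\notin K).$$
For regular $h$, we have $\pi'_h(j)\le3m^{2\epsilon-1}$. Therefore
$$m^{-o(1)}\le\mathbb P(y\notin K)\le2m^{-2}+3m^{2\epsilon-1}\sum_{j\in Y}p_j,$$
and so $\sum_{j\in Y}p_j\ge m^{1-3\epsilon}$.

Success requires $x_j\in K$ for all $j\in Y$. These events are independent, so success has probability at most $\exp(-m^{1-3\epsilon})$. A union bound over the $2^{m^{1-\eta}}$ procedures completes the proof. ∎

### A.2 Proof of Theorem 5.1(b)

Apply Proposition 4.4 with $r\ge\log_2\log_2k$, and divide the objects by $2\sqrt d$. This gives centers in $\mathbb B$ and fixed unit queries $q_S$ with gap at least $1/(6\sqrt k)$.

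By a union bound over the at most $m^{k+1}$ pairs $(S,i)$, w.h.p. the noise changes every score by at most $\sigma\sqrt{2(k+2)\ln m/d}$. For large $C$, this is less than $1/(12\sqrt k)$. The same queries therefore retrieve every answer set in the perturbed corpus. ∎
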